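# An Approximate Singular Value Decomposition in the $L_1$ Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In their study of mixture models for collaborative filtering, Kleinberg and Sandler defined $L_1$ analogues of singular values and asked whether a useful $L_1$ singular value decomposition exists. We construct an approximate one, for every real matrix.

The central result is a Courant–Fischer theorem for the $L_1$ norm. For a matrix with $k$ columns and any fixed $\varepsilon>0$, the min–max and max–min definitions of the $n$-th largest singular value agree within a factor $O(\sqrt{\min\{n,\log(ek/n)\}})$, once the index is allowed to move by a factor $1+\varepsilon$. This order is optimal. The shift of index cannot be dropped, and the theorem fails at the very bottom of the spectrum. A randomized polynomial-time algorithm finds a single basis that witnesses the theorem for all $n$ at once. Up to constant factors in value and index, the max–min values are attained on subsets of the columns.

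We give two applications to mixture models with known clusters. Linear user profiles nearly match all continuous ones, and total demand can be published under approximate differential privacy with nearly optimal $L_1$ error.

**Keywords:** mixture models, singular value decomposition, Gelfand and Bernstein numbers, Lewis weights, restricted invertibility

## 1. INTRODUCTION

**Mixture models and the $L_1$ norm.** A mixture model for collaborative filtering [16] has an $M\times k$ *weight matrix* $W$. Its columns, the *clusters*, are distributions over $M$ items. A user has a distribution $p$ over clusters and selects items from $Wp$. Differences between distributions are naturally measured in $L_1$, so the basic quantity attached to a direction $x\ne0$ is its *stretch* $\|Wx\|_1/\|x\|_1$.

Kleinberg and Sandler [19] gave recommendation algorithms whose guarantees depend on the least stretch $\Gamma(W)$, which they call the independence of the clusters. They also showed that the smallest Euclidean singular value is a poor substitute for it. However, one repeated cluster makes $\Gamma$ vanish. In Euclidean space the singular value decomposition handles such degeneracy, by separating the directions that matter from those that do not. Their paper ends by defining higher $L_1$ singular values and asking for a corresponding decomposition.

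**Three spectra.** Let $W$ be any real $M\times k$ matrix, and let $W_S$ consist of the columns indexed by $S$. There are three natural candidates for the $n$-th largest $L_1$ singular value:

$$\alpha_n=\min_{\operatorname{codim}F<n}\ \max_{0\neq x\in F}\frac{\|Wx\|_1}{\|x\|_1},\qquad \beta_n=\max_{\dim E=n}\ \min_{0\ne x\in E}\frac{\|Wx\|_1}{\|x\|_1},\qquad \gamma_n=\max_{|S|=n}\Gamma(W_S).$$

We set all three to $0$ for $n>k$. The first is the definition of [19], where it is written $\Gamma_{k-n+1}$.

Counting dimensions gives $\gamma_n\le\beta_n\le\alpha_n$. In the Euclidean norm, $\alpha_n=\beta_n$ by the Courant–Fischer theorem, and the singular vectors supply optimal subspaces for every $n$. These are the two properties that we seek in $L_1$.

**Our Results.** For $1\le n\le k$ and $0<\varepsilon\le1$, put

$$n'=\lceil(1+\varepsilon)n\rceil,\qquad D_n=\sqrt{\min\{n,\log(ek/n)\}}.$$

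Throughout, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line. The following hold for every $W$.

- *A minimax theorem* (Theorem 3.6). We have $\alpha_{n'}\le C\varepsilon^{-2}D_n\beta_n$. A number between $\beta_{n'}$ and $C\varepsilon^{-2}\beta_n$ can be computed in deterministic polynomial time.
- *Restricted invertibility* (Theorem 3.6). We have $\beta_{5n}\le C\gamma_n$. So if the stretch is at least $b$ on some subspace of dimension $5n$, there exist $n$ columns with independence at least $b/C$.
- *The decomposition* (Theorem 4.4). For fixed $\varepsilon$, a randomized polynomial-time algorithm finds a basis $v_1,\dots,v_k$ such that, for all $n$, the stretch is at least $\beta_{n'}/C_\varepsilon$ on $\operatorname{span}(v_1,\dots,v_n)$ and at most $C_\varepsilon D_n\beta_n$ on $\operatorname{span}(v_{n'},\dots,v_k)$.

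None of these losses depends on the number of rows or on the conditioning of $W$.

The factor $D_n$ has the optimal order, even for weight matrices. The minimax theorem and the decomposition say nothing when $n'>k$, and some restriction of this kind is necessary: near the bottom of the spectrum, $\alpha_n/\beta_n$ can be a power of $k$ (Appendix A). The shift of index is also needed for computation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the value $\beta_k=\Gamma$ of a general matrix cannot be efficiently approximated within any constant factor (Appendix B). The difficulty of computing it was noted in [1].

Section 5 has two applications for known $W$. First, a linear profile of a user with $O(n)$ coordinates determines her distribution as accurately as the best continuous profile with $n$ coordinates, up to a factor $O(D_n)$ in worst-case $L_1$ error. Second, the values $\gamma_n$ determine the least $L_1$ error with which total demand can be published under approximate differential privacy, up to logarithmic factors. An efficient mechanism attains this bound.

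**Earlier work.** In operator theory, $\alpha_n$ and $\beta_n$ are the Gelfand and Bernstein numbers [26]. Comparisons valid for all norms lose a power of $n$, as in $\alpha_n\le n(\beta_1\cdots\beta_n)^{1/n}$; see [28, 29] for recent work. Such a loss is unavoidable already for the $L_{4/3}$ norm (Appendix A). The minimax principle thus holds exactly in $L_2$, fails between $L_2$ and $L_1$, and returns in $L_1$.

The closest positive results concern maps from $\ell_1^k$ into Euclidean space. Kashin [18] and Garnaev and Gluskin [12] determined the order of the Gelfand numbers of the identity. Carl and Pajor [5] extended the upper bound to all such maps, in terms of their norms. Nikolov, Talwar and Zhang [25] and Nikolov [24] obtained bounds adapted to the individual map, in the setting of privacy, using restricted invertibility [4]. Euclidean space embeds in $L_1$, so these maps form a special case of ours.

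For $L_1$ targets, there are theorems that extract well-separated columns [4, 10, 23], and a related dichotomy for operators into $L_1$ [20]. The versions known to us are calibrated to the norm of $W$, and weaken when $\beta_n$ is far below it. For entrywise $L_1$ low-rank approximation, column selection loses about the square root of the rank [22].

Our proof uses local search on a determinant, as in rank-revealing factorizations [14]. It borders a maximal determinant with one more row and column, as in [29]. The main new step is Lemma 3.1, which relates a determinant suited to $L_1$ to a mixture of the $L_1$ and Euclidean norms.

## 2. $L_1$ SINGULAR VALUES: OVERVIEW

This section explains the plan and collects the standard tools. We assume $W\neq 0$, write $w_c$ for its columns, and put $\|W\|=\max_c\|w_c\|_1$. Logarithms are natural unless a base is shown.

**Three reasons for a small singular value.** The value $\beta_n$ is small if $W$ has rank below $n$, or if all its columns are short. There is a third reason, which has no counterpart among clusters with disjoint supports. If the columns overlap like independent random signs, then $\|Wx\|_1$ is comparable to $\|x\|_2$. In that case $\beta_n=O(1/\sqrt n)$, although the columns are long and the rank is full. We will show that every matrix is a sum of three parts, one of each kind, at the scale $\gamma_n$ (Corollary 3.7).

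**Weights.** For $\mu\in\mathbb R^M_{\ge0}$ put $\langle f,h\rangle_\mu=\sum_{\mu_i>0}f_ih_i/\mu_i$. We use the associated Euclidean norm $\|h\|_\mu$ only for vectors that vanish outside the support of $\mu$. By Cauchy–Schwarz,

$$\|h\|_1\le\Big(\sum_i\mu_i\Big)^{1/2}\|h\|_\mu. \tag{1}$$

Call $g\in\mathbb R^M$ *$\mu$-admissible* if $\|g\|_\infty\le1$ and $\sum_i\mu_ig_i^2\le1$. The *mixed norm* is

$$[f]_\mu=\min_{f=r+h}\big(\|r\|_1+\|h\|_\mu\big)=\max_{g\ \mu\text{-admissible}}\langle g,f\rangle. \tag{2}$$

The two expressions agree by convex duality.

By a theorem of Lewis [21], every $n$-dimensional subspace $Y\subseteq\mathbb R^M$ has *Lewis weights* $\mu$. They are positive exactly on the coordinates where $Y$ does not vanish, and every $\mu$-orthonormal basis $q_1,\dots,q_n$ of $Y$ satisfies

$$\sum_j q_j(i)^2=\mu_i^2\quad\text{for all }i. \tag{3}$$

For $Y'\subseteq Y$, the *projection* $P':\mathbb R^M\to Y'$ is defined by $\langle P'f,y\rangle_\mu=\langle f,y\rangle_\mu$ for all $y\in Y'$. We write $y/\mu$ for the coordinatewise quotient, with $0/0=0$.

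LEMMA 2.1. *Let $\mu$ be the Lewis weights of an $n$-dimensional space $Y$, and let $Y'\subseteq Y$ be a subspace.*

*(a) $\sum_i\mu_i=n$, and $y/\mu$ is $\mu$-admissible whenever $y\in Y$ and $\|y\|_\mu\le1$.*

*(b) $\|P'f\|_\mu\le[f]_\mu\le\|f\|_1$ for all $f$. In particular, $\|y\|_\mu\le\|y\|_1\le\sqrt n\|y\|_\mu$ on $Y$.*

*(c) Coordinate $i$ of a standard Gaussian vector in $(Y,\|\cdot\|_\mu)$ has variance $\mu_i^2$.*

*(d) The Lewis weights $\mu'$ of $Y'$ satisfy $\mu'\le\mu$.*

*Proof.* Parts (a) and (c) follow from (3), which also gives $\mu_i=\max_{y\in Y}|y_i|/\|y\|_\mu$. For (b), note that $\|P'f\|_\mu$ is the maximum of $\langle y/\mu,f\rangle$ over the unit ball of $Y'$, and use (a), (1) and (2). For (d), let $\kappa=\max_i\mu'_i/\mu_i$. Then $\|y\|_\mu\le\sqrt\kappa\|y\|_{\mu'}$ on $Y'$, so $\mu_i'\le\sqrt\kappa\,\mu_i$ for all $i$. Hence $\kappa\le1$. ■

**Random kernels.** The *width* of a set $T$ in a Euclidean space is $\mathbf E\sup_{y\in T}\langle\xi,y\rangle$, where $\xi$ is standard Gaussian. We use Gordon's escape theorem [13] in the following form.

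THEOREM 2.2 (GORDON). *Let $T$ be a closed set of unit vectors of width at most $\sqrt m/3$. The kernel of a standard Gaussian matrix with $m$ rows meets $T$ with probability at most $e^{-m/16}$.*

**Computation.** The input matrix is rational. We count arithmetic operations and allow exact Gaussian and uniform samples. Lewis weights can be computed to any relative accuracy in polynomial time [6], and (2) is a convex program. Algorithm 1 allows for this error explicitly. Elsewhere we use exact weights and minimizers for readability. Approximate ones still give exact projections and exact splittings $f=r+h$, and change the norm inequalities only by constant factors.

## 3. A MINIMAX THEOREM

### 3.1 Discussion

We want a set of columns that is well conditioned and also accounts for all the other columns. The following quantity lets us obtain both properties from one optimization.

DEFINITION 1 ($L_1$ VOLUME). *For $|S|=n$, let $V(S)$ be the maximum of $|\det(U^TW_S)|$ over all $M\times n$ matrices $U$ whose rows have Euclidean length at most $1$. Put $V(\emptyset)=1$.*

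Note that $V(S)=0$ if the columns of $W_S$ are dependent. Otherwise, the *Lewis weights* and *projection* of $S$ are those of the span of its columns.

LEMMA 3.1. *Let $W_S$ have independent columns, with span $Y$ and Lewis weights $\mu$.*

*(a) $V(S)$ is the volume, in $\|\cdot\|_\mu$, of the parallelepiped on these columns. In particular, $V(S)\le\|W\|^{|S|}$.*

*(b) For $c\in S$, the $\|\cdot\|_\mu$-distance from $w_c$ to the span of the other columns of $W_S$ is at least $V(S)/V(S\setminus\{c\})$.*

*(c) For $c\notin S$ and every $\mu$-admissible $g$ with $g^TW_S=0$,*

$$V(S\cup\{c\})\ge\frac{\langle g,w_c\rangle}{2\sqrt2}\,V(S).$$

*Proof.* Write $W_S=QT$, where the columns of $Q$ are a $\mu$-orthonormal basis of $Y$. The volume in (a) is $|\det T|$. By (3), row $i$ of $Q$ is $\mu_iu_i^T$, where $u_i$ is a unit vector; take $u_i=0$ if $\mu_i=0$. Orthonormality says that $\sum_i\mu_iu_iu_i^T=I$.

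(a) The matrix $U$ with rows $u_i^T$ has $U^TQ=I$. For any feasible $U$, the sum of the singular values of $U^TQ$ is at most $\sum_i\mu_i=n$, so $|\det U^TQ|\le1$. Thus $V(S)=|\det T|$. The stated bound follows from Hadamard's inequality and Lemma 2.1(b).

(b) Choose $Q$ so that its first $n-1$ columns span the columns indexed by $S\setminus\{c\}$. Delete the last coordinate of each $u_i$. This gives a feasible matrix for $S\setminus\{c\}$, whose determinant in absolute value is the $\|\cdot\|_\mu$-volume of the remaining columns. So $V(S\setminus\{c\})$ is at least that volume. The distance in question is $V(S)$ divided by that volume.

(c) Let $U$ have rows $\big(\sqrt{1-g_i^2/2}\;u_i^T,\ g_i/\sqrt2\big)$, which have length at most $1$. Since $g^TW_S=0$,

$$U^T(W_S\ \ w_c)=\begin{pmatrix}BT&*\\0&\langle g,w_c\rangle/\sqrt2\end{pmatrix},\qquad B=\sum_i\sqrt{1-g_i^2/2}\;\mu_iu_iu_i^T.$$

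Now $B\succeq I-\frac12\sum_ig_i^2\mu_iu_iu_i^T$. The subtracted matrix is positive semidefinite with trace at most $1/2$. Hence $\det B\ge1/2$. ■

DEFINITION 2 (STABLE SET). *For $t>0$, a set $S$ with $V(S)>0$ is $t$-stable if adding or removing one index multiplies $V(S)\,t^{-|S|}$ by at most $2$.*

ALGORITHM 1 (LOCAL SEARCH).

**Input:** A matrix $W$ and a threshold $0<t\le\|W\|$.

**Output:** A $t$-stable set $S$.

**Description:**

1. Use Lemma 3.1(a) and approximate Lewis weights to define a deterministic estimate $\tilde V$ within a factor $1.1$ of $V$, with $\tilde V(\emptyset)=1$. Start from $S=\emptyset$.
2. While adding or removing some index multiplies $\tilde V(S)\,t^{-|S|}$ by more than $3/2$, make that change.

The output is stable because $1.5\cdot1.1^2<2$. By Lemma 3.1(a), there are $O(1+k\log(\|W\|/t))$ changes. For $t=\|W\|$ the output is empty.

LEMMA 3.2. *Let $S$ be $t$-stable, with Lewis weights $\mu$ and projection $P$.*

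*(a) Every column of $W$ satisfies $[w_c-Pw_c]_\mu\le12t$.*

*(b) Every column of $W_S$ is at $\|\cdot\|_\mu$-distance at least $t/2$ from the span of the others.*

*Proof.* Part (b) follows from Lemma 3.1(b). For (a), we may assume $c\notin S$. By Lemma 3.1(c), $\langle g,w_c\rangle\le4\sqrt2\,t<6t$ for every admissible $g$ that annihilates the span $Y$. By duality, some $y\in Y$ has $[w_c-y]_\mu\le6t$. Now write $w_c-Pw_c=(w_c-y)-P(w_c-y)$ and apply Lemma 2.1(b). ■

By (1), part (a) puts every column within $L_1$ distance $12t\sqrt k$ of $Y$. A nonzero distance between a column and a span of columns is at least exponentially small in the input size. So after polynomially many halvings of $t$, the set $S$ spans the column space.

Starting from $t=\|W\|$ and halving, we can therefore find in polynomial time, for any integer $1\le N\le\operatorname{rank}W$,

$$\text{a number }t,\ \text{a }2t\text{-stable set }S^-,\ \text{and a }t\text{-stable set }S^+,\ \text{with }|S^-|<N\le|S^+|. \tag{4}$$

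### 3.2 Analysis of the algorithm

We first turn Lemma 3.2(a) into upper bounds on the stretch. Put

$$\rho(m)=\min\Big\{1,\ C_0\sqrt{\log(ek/m)/m}\Big\}$$

for a large absolute constant $C_0$. The Euclidean core of part (a) below is the Carl–Pajor inequality [5]. We prove the randomized form by Maurey's sampling argument, as used in [3].

LEMMA 3.3. *Suppose $\sum_i\mu_i=n$, and every column of an $M\times k$ matrix $Z$ has mixed norm $[\cdot]_\mu$ at most $\tau$. Then $\|Zx\|_1\le\tau(1+\sqrt n)\|x\|_1$ for all $x$. Moreover, for $1\le m\le k$:*

*(a) One can sample a subspace of codimension at most $m$ on which, with probability at least $1-e^{-m/16}$, every $x$ satisfies $\|Zx\|_1\le\tau(1+\sqrt n\,\rho(m))\|x\|_1$.*

*(b) Every $m$-dimensional subspace of $\mathbb R^k$ contains $x\ne0$ with $\|Zx\|_1\le\tau(1+2\sqrt{n/m})\|x\|_1$.*

*Proof.* Scale so that $\tau=1$. Write $Z=R+H$, with columns satisfying $\|r_c\|_1\le1$ and $\|h_c\|_\mu\le1$. By (1),

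$$\|Zx\|_1\le\|x\|_1+\sqrt n\,\|Hx\|_\mu.$$

This proves the first claim, and reduces the others to bounds on $\|Hx\|_\mu$.

(a) We may assume $\rho=\rho(m)<1$. Let $K=\operatorname{conv}\{\pm h_c\}$, and let $T=\{y/\rho:y\in K,\ \|y\|_\mu=\rho\}$. Put $L=\log(ek/m)$ and $s=\lceil\rho^{-2}\rceil\le2m/(C_0^2L)$.

For $y\in\rho T$, let $z$ be the average of $s$ independent points of $\{\pm h_c\}$, each with mean $y$. Then $\mathbf E\|z\|_\mu^2\le\rho^2+1/s\le2\rho^2$. For any fixed $\xi$ it follows that

$$\langle\xi,y\rangle_\mu=\mathbf E\langle\xi,z\rangle_\mu\le\sqrt2\,\rho\,\max_{z\neq0}\frac{|\langle\xi,z\rangle_\mu|}{\|z\|_\mu}.$$

The maximum runs over all averages of $s$ points of $\{\pm h_c\}$, of which there are at most $(3ek/s)^s$. So $T$ has width at most $2\sqrt{s\log(6ek/s)}$. This is increasing in $s\le k$, and our bound on $s$ gives

$$s\log(6ek/s)\le\frac{2m}{C_0^2}\big(2+\log(3C_0^2)\big)\le\frac m{36}.$$

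By Theorem 2.2, the kernel of a Gaussian $G$ with $m$ rows misses $T$ with the stated probability. In that event $\|Hx\|_\mu\le\rho\|x\|_1$ on $\ker GH$, since otherwise a multiple of $Hx$ would lie in $T\cap\ker G$.

(b) Let $\lambda\in\mathbb R^k$ be the Lewis weights of the given subspace, and let $X$ be a standard Gaussian vector in it. By Lemma 2.1, $\mathbf E\|X\|_1=m\sqrt{2/\pi}$. The covariance of $X$ is $\operatorname{diag}(\lambda)^{1/2}\,\Pi\,\operatorname{diag}(\lambda)^{1/2}$ for an orthogonal projection $\Pi$, so it is at most $\operatorname{diag}(\lambda)$. Hence $\mathbf E\|HX\|_\mu^2\le\sum_c\lambda_c\|h_c\|_\mu^2\le m$. Some $x\ne0$ in the subspace therefore satisfies

$$\|Hx\|_\mu\le\sqrt{\pi/(2m)}\;\|x\|_1. \tag{5}$$

This proves (b). ■

Next we turn Lemma 3.2(b) into lower bounds. The second half of the proof reproves the classical fact that subspaces of $L_1$ have large, nearly Euclidean sections [18, 27].

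For $0<\varepsilon\le1$ put $\eta(\varepsilon)=C_1^{-1}\sqrt{\varepsilon/\log(2/\varepsilon)}$. The absolute constant $C_1$ is chosen so that $\eta\le1/e$ and $18\eta\sqrt{\log(1/\eta)}\le\sqrt\varepsilon$.

LEMMA 3.4. *Let $S$ be $t$-stable, of size $n\ge1$, with Lewis weights $\mu$. The stretch is at least $t/(2n)$ on $\mathbb R^S$. For $0<\varepsilon\le1$ and $\eta=\eta(\varepsilon)$, there is a subspace of $\mathbb R^S$ of dimension at least $(1-\varepsilon)n$ on which*

$$\|Wx\|_1\ \ge\ \eta\sqrt n\,\|Wx\|_\mu\ \ge\ \tfrac14\eta\sqrt\varepsilon\;t\,\|x\|_1. \tag{6}$$

*It can be sampled with failure probability at most $e^{-\varepsilon n/64}$.*

*Proof.* Consider the inverse of the Gram matrix of $W_S$ under $\langle\cdot,\cdot\rangle_\mu$. Its diagonal entries are the inverse squares of the distances in Lemma 3.2(b), so its trace is at most $4n/t^2$. On $\mathbb R^S$ this gives

$$\|Wx\|_1\ge\|Wx\|_\mu\ge\frac{t}{2\sqrt n}\|x\|_2\ge\frac t{2n}\|x\|_1.$$

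If $\varepsilon n<4$, these inequalities give (6) on all of $\mathbb R^S$.

Otherwise let $m=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4$. At most $m$ eigenvalues of the inverse Gram matrix exceed $4n/(mt^2)$. On the span of the other eigenvectors, $\|Wx\|_\mu\ge\frac{t\sqrt m}{2n}\|x\|_1$. This is enough for the second inequality of (6).

For the first, let $Y$ be the span of $W_S$, and let

$$T=\{y\in Y:\|y\|_\mu=1,\ \|y\|_1\le\eta\sqrt n\}.$$

Let $\xi$ be standard Gaussian in $Y$. On the support of $\mu$, each $z_i=\xi_i/\mu_i$ is standard normal. For $y\in T$ and $b>0$,

$$\langle\xi,y\rangle_\mu=\sum_iz_iy_i\le b\,\eta\sqrt n+\Big(\sum_i\mu_i(|z_i|-b)_+^2\Big)^{1/2}.$$

We have $\mathbf E(|z_i|-b)_+^2\le e^{-b^2/2}$. Taking $b=2\sqrt{\log(1/\eta)}$ bounds the width of $T$ by $3\eta\sqrt{n\log(1/\eta)}\le\sqrt m/3$. By Theorem 2.2, $m$ further Gaussian constraints exclude $T$, except with probability $e^{-m/16}$. We have imposed at most $2m\le\varepsilon n$ constraints in all. ■

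To pass from a subspace to a set of columns, we use the Sauer–Shelah lemma in the manner of Elton [10].

LEMMA 3.5. *Let $|S|=n\geq 1$. Suppose the stretch is at least $b>0$ on a subspace $E\subseteq\mathbb R^S$ of codimension $d\le n/20$. Then some $S'\subseteq S$ with $|S'|>n/4$ has $\Gamma(W_{S'})\ge3b/5$.*

*Proof.* For $\sigma\in\{\pm1\}^S$, the functional $Wx\mapsto b\langle\sigma,x\rangle$ on $WE$ has norm at most $1$. By Hahn–Banach, there is $g_\sigma$ with

$$\|g_\sigma\|_\infty\le1,\qquad W_S^Tg_\sigma=b\sigma+v_\sigma,\qquad v_\sigma\in E^\perp.$$

Let $K=\operatorname{conv}\{\pm v_\sigma\}$. For $v\in K$ and $x\in\mathbb R^S$, we have $|\langle v,x\rangle|\le\|Wx\|_1+b\|x\|_1$.

The body $K$ has dimension at most $d$, so $9^d$ translates of $K/4$ cover it. One translate contains $v_\sigma$ for at least $2^n/9^d>2^{0.84n}$ sign vectors $\sigma$. Since $\sum_{j\le n/4}\binom nj\le2^{0.82n}$, the Sauer–Shelah lemma gives a set $S'$ of size greater than $n/4$ on which these vectors take every sign pattern.

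Given $x$ supported on $S'$, choose $\sigma,\sigma'$ among them with $\langle\sigma,x\rangle=-\langle\sigma',x\rangle=\|x\|_1$. As $v_\sigma-v_{\sigma'}\in K/2$,

$$2\|Wx\|_1\ge\langle g_\sigma-g_{\sigma'},Wx\rangle\ge2b\|x\|_1-\tfrac12\big(\|Wx\|_1+b\|x\|_1\big).$$

Rearranging completes the proof. ■

THEOREM 3.6 (MINIMAX). *For every real $M\times k$ matrix $W$, every $1\le n\le k$ and every $0<\varepsilon\le1$:*

*(a) $\alpha_{n'}\le C\varepsilon^{-2}D_n\beta_n$, where $n'=\lceil(1+\varepsilon)n\rceil$.*

*(b) For rational $W$, a number between $\beta_{n'}$ and $C\varepsilon^{-2}\beta_n$ can be computed in deterministic polynomial time.*

*(c) $\beta_{5n}\le C\gamma_n$ and $\alpha_{5n}\le CD_n\gamma_n$.*

*Proof.* The sets in (4) exist for every real $W$; rationality only bounds the time needed to find them.

For (a) and (b), we may assume $\operatorname{rank}W\ge n'$, since otherwise $\alpha_{n'}=\beta_{n'}=0$. Let $N$ be the least integer with $(1-\varepsilon/4)N>n-1$. Then $N\le n'$, so (4) applies. Lemma 3.4 for $S^+$, with parameter $\varepsilon/4$, gives a subspace of dimension at least $n$. Hence

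$$t\le C\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}\;\beta_n.$$

The smaller set has size $s=|S^-|\le(1+\varepsilon/3)(n-1)$. So the integer $m=n'-1-s$ satisfies $2\varepsilon n/3\le m\le k$, and $s/m\le2/\varepsilon$.

Let $P$ be the projection of $S^-$. On $\ker PW$, which has codimension at most $s$, the matrix $W$ agrees with $Z=W-PW$. Lemmas 3.2(a) and 3.3 give

$$\alpha_{n'}\le24t\big(1+\sqrt s\,\rho(m)\big),\qquad\beta_{n'}\le24t\big(1+2\sqrt{s/m}\big). \tag{7}$$

We have $\sqrt s\,\rho(m)\le C\sqrt{\log(e/\varepsilon)/\varepsilon}\;D_n$ and $\varepsilon^{-3/2}\log(e/\varepsilon)\le C\varepsilon^{-2}$. This proves (a). For (b), output the second bound in (7).

For (c), we may assume $\operatorname{rank}W\ge4n$. Apply (4) with $N=4n$. Lemma 3.4 with parameter $1/20$, followed by Lemma 3.5, finds more than $n$ columns in $S^+$ with independence at least $t/C$. Thus $t\le C\gamma_n$. The argument for (7), now with $s<4n$ and $m=n$, gives $\alpha_{5n}\le CD_nt$ and $\beta_{5n}\le Ct$. ■

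The proof of (c) also yields the splitting promised in Section 2.

COROLLARY 3.7. *For each $n\le k$, one can find in polynomial time a set of fewer than $4n$ independent columns whose Lewis weights $\mu$ and projection $P$ satisfy $[w_c-Pw_c]_\mu\le C\gamma_n$ for all $c$. If $\operatorname{rank}W<4n$, then $PW=W$.*

*Proof.* If the rank is below $4n$, take a basis among the columns. Otherwise take the set $S^-$ from the proof of (c). ■

## 4. THE FULL DECOMPOSITION

Theorem 3.6 treats one index at a time. To obtain a single basis we need nested subspaces. Simply adding the subspaces of large stretch could create cancellations, and simply intersecting the subspaces of small stretch would add up their codimensions. We deal with these two problems in turn.

### 4.1 Algorithm

Fix $0<\varepsilon\le1$. Put $\delta=\varepsilon/20$, and call the numbers $1,(1+\delta),(1+\delta)^2,\dots$ *grid points*. Choose $n_*\ge4/\delta^2$, depending only on $\delta$, so that

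$$\sum_{n\ge n_*}3e^{-\delta n/64}\le\frac1{10},\qquad\sum_{\text{grid points }z\ge n_*}e^{-\delta^2z/32}\le\frac1{10}. \tag{8}$$

Let $\kappa$ be the constant of Lemma 4.1 below, and let $B=\max\{4/\kappa,\,2/\delta\}$.

ALGORITHM 2.

**Input:** A matrix $W$ and a parameter $\varepsilon$.

**Output:** An ordered basis $v_1,\dots,v_k$ of $\mathbb R^k$.

**Description:**

1. For $j=0,1,\dots$, run Algorithm 1 with $t_j=\|W\|B^{-j}$, obtaining a set $S_j$ of size $n_j$. Stop at the first $J$ with $n_J=\operatorname{rank}W$.
2. Build an increasing chain of subspaces of large stretch, passing from large thresholds to small ones (Lemma 4.2).
3. Build a decreasing chain of subspaces of small stretch, passing through the thresholds in the opposite order (Lemma 4.3).
4. Perturb the first chain slightly, and take a basis adapted to both (Theorem 4.4).

### 4.2 Analysis of the algorithm

We have $n_0=0$, and $J$ is polynomial in the input size. Lemmas 3.2, 3.3(b) and 3.4 give, for every $j$,

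$$\beta_{n_j+m}\le12t_j\big(1+2\sqrt{n_j/m}\big)\quad\text{for }m\ge1, \tag{9}$$

$$\beta_n\ge t_j/C_\varepsilon\quad\text{for }1\le n\le(1-\delta)n_j. \tag{10}$$

The first lemma enlarges a subspace without creating cancellations. We write $\operatorname{dist}_1$ for $L_1$ distance.

LEMMA 4.1. *There is $\kappa\in(0,1)$, depending only on $\delta$, with the following property. Let $S$ be $t$-stable of size $n$, and let $E\subseteq\mathbb R^k$ have dimension $d<(1-3\delta)n$. One can construct $E'\subseteq\mathbb R^S$ of dimension at least $(1-2\delta)n-d$ such that*

$$\operatorname{dist}_1(Wx,WE)\ge\kappa\|Wx\|_1\ge\kappa^2t\|x\|_1\quad\text{for all }x\in E'.$$

*The construction never fails if $n<n_*$, and otherwise fails with probability at most $3e^{-\delta n/64}$.*

*Proof.* Suppose $n<n_*$. Let $P$ be the projection onto $WE$ defined by its own Lewis weights. By Lemma 2.1(b), its $L_1$ operator norm is at most $\sqrt d$. Take $E'=\mathbb R^S\cap\ker PW$. For $x\in E'$ and $y\in WE$ we have $Wx=(I-P)(Wx-y)$, so $\|Wx\|_1\le(1+\sqrt{n_*})\|Wx-y\|_1$. The stretch on $E'$ is at least $t/(2n_*)$ by Lemma 3.4.

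Now suppose $n\ge n_*$. Let $E_1$ be the subspace of Lemma 3.4 with parameter $\delta$, and let $\eta=\eta(\delta)$. Put $\theta=(\eta/300)^{2/\delta}$ and

$$T=\{f\in WE_1:\ \|f\|_\mu=1,\ \operatorname{dist}_1(f,WE)\le\theta\sqrt n\}.$$

The $L_1$ ball of radius $2\sqrt n$ in $WE$ has a $\theta\sqrt n$-net of size at most $(5/\theta)^d$. So $T$ splits into at most that many classes of $L_1$ diameter at most $4\theta\sqrt n$. By (6), each class has $\|\cdot\|_\mu$-diameter at most $4\theta/\eta$. Fix a representative of each class.

Let $G$ be a standard Gaussian map on $(WE_1,\|\cdot\|_\mu)$ with $m=d+\lfloor\delta n\rfloor\le n$ rows. Its norm is at most $3\sqrt n$, except with probability $e^{-n/2}$. Given this bound, if $\ker G$ meets $T$, then some representative $f$ has $\|Gf\|_2\le u\sqrt n$, where $u=12\theta/\eta$.

For a fixed unit vector $f$, we have $\mathbf E\exp(-\|Gf\|_2^2/2u^2)\le u^m$. By Markov's inequality, $\|Gf\|_2\le u\sqrt n$ has probability at most $e^{n/2}u^m$. The union bound over representatives is therefore at most

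$$(5/\theta)^de^{n/2}(12\theta/\eta)^m\le(100/\eta)^n\theta^{\delta n/2}=3^{-n}.$$

Take $E'=E_1\cap\ker GW$. When $\ker G$ misses $T$, every $x\in E'$ has $\operatorname{dist}_1(Wx,WE)\ge\theta\sqrt n\|Wx\|_\mu\ge\theta\|Wx\|_1$. Together with (6), this proves the lemma. ■

LEMMA 4.2 (LARGE STRETCH). *With probability at least $9/10$, one can construct subspaces $0=E^0\subseteq E^1\subseteq\dots\subseteq E^J$ such that $\dim E^j\ge(1-3\delta)n_j$ and the stretch on $E^j$ is at least $\kappa^2t_j/2$.*

*Proof.* If $\dim E^{j-1}\ge(1-3\delta)n_j$, put $E^j=E^{j-1}$. Otherwise apply Lemma 4.1 to $S_j$ and $E^{j-1}$, and put $E^j=E^{j-1}+E'$. This sum is direct, so its dimension is at least $(1-2\delta)n_j$.

Write $x=x_0+x'$ accordingly. Then $\|Wx\|_1\ge\kappa\|Wx'\|_1\ge\kappa^2t_j\|x'\|_1$, and hence $\|Wx_0\|_1\le(2/\kappa)\|Wx\|_1$. By induction, and since $t_{j-1}\ge4t_j/\kappa$,

$$\|x\|_1\le\frac{2\|Wx_0\|_1}{\kappa^2t_{j-1}}+\frac{\|Wx\|_1}{\kappa^2t_j}\le\frac{2\|Wx\|_1}{\kappa^2t_j}.$$

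The sizes $n_j$ at which Lemma 4.1 is used are strictly increasing. So (8) bounds the total failure probability. ■

For the other chain, the idea is to make the constraints at each threshold imply almost all the constraints at the preceding, larger threshold.

LEMMA 4.3 (SMALL STRETCH). *With probability at least $9/10$, one can construct a decreasing chain of subspaces with the following property. For every $n\le k$, some member has codimension less than $(1+\varepsilon)n$, and the stretch on it is at most $C_\varepsilon D_n\beta_n$.*

*Proof.* **Choosing levels.** Start from level $J$ and move backwards. From level $j$, move to the largest $i<j$ with $n_i\le(1-\delta)n_j$. Stop on reaching a level of size $0$. List the visited levels as $j_0<\dots<j_q=J$, and write $N_a=n_{j_a}$ and $\tau_a=t_{j_a}$.

For $a<q$ we have $N_a\le(1-\delta)N_{a+1}$ and $\tau_a\ge B\tau_{a+1}$. Also $n_{j_a+1}>(1-\delta)N_{a+1}$, so (10) at level $j_a+1$ gives

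$$\tau_a\le C_\varepsilon\beta_n\quad\text{whenever }1\le n\le(1-\delta)^2N_{a+1}. \tag{11}$$

**Nesting the kernels.** Let $Y_a$, $\mu^a$ and $P_a$ be the span, Lewis weights and projection of $S_{j_a}$. For $a<q$, consider the quadratic form

$$y\mapsto\sum_i\mu^{a+1}_i\,(y_i/\mu_i^a)^2$$

on $(Y_a,\|\cdot\|_{\mu^a})$. By (3), its trace is at most $N_{a+1}$. Write $P_a=P_a'+P_a''$, where $P_a''$ projects onto the eigenvectors with eigenvalue above $\delta^{-2}$, and $P_a'$ onto the others. Then $\operatorname{rank}P_a''\le\delta^2N_{a+1}$.

If $y$ is a unit vector in the range of $P_a'$, then $\delta y/\mu^a$ is $\mu^{a+1}$-admissible. Therefore

$$\|P_a'f\|_{\mu^a}\le\delta^{-1}[f]_{\mu^{a+1}}\quad\text{for all }f. \tag{12}$$

Define $L_q=W$, and $L_a=P_a''W+P_a'L_{a+1}$ for $a<q$. Then $\operatorname{rank}L_a\le N_a$, and

$$W-L_a=(W-P_aW)+P_a'(W-L_{a+1}).$$

By Lemma 3.2(a), (12) and downward induction, every column of $W-L_a$ has mixed norm $[\cdot]_{\mu^a}$ at most

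$$12\tau_a+24\tau_{a+1}/\delta\le24\tau_a.$$

Now put

$$K_a=\ker L_a\cap\bigcap_{b<a}\ker P_b''W.$$

The definition of $L_a$ shows that $K_{a+1}\subseteq K_a$. Moreover $K_q\subseteq\ker W$, and

$$\operatorname{codim}K_a\le N_a+\delta^2\sum_{b\le a}N_b\le(1+\delta)N_a.$$

**Adding random constraints.** For each grid point $z\le2k$, let $a(z)$ be the largest $a$ with $(1-\delta)^2N_a<z$. If $z\ge n_*$, let $X_z$ be the subspace of Lemma 3.3(a) for the matrix $W-L_{a(z)}$, with $m=\lfloor\delta^2z\rfloor$. Otherwise let $X_z=\mathbb R^k$. By (8), all these choices succeed with probability at least $9/10$. Our chain is

$$F(z)=K_{a(z)}\cap\bigcap_{z'\le z}X_{z'}.$$

Given $n$, take the grid point $z\in[n,(1+\delta)n)$, and let $a=a(z)$. Then

$$\operatorname{codim}F(z)\le\frac{(1+\delta)z}{(1-\delta)^2}+\delta(1+\delta)z<(1+\varepsilon)n.$$

If $a=q$, then $W$ vanishes on $F(z)$. Otherwise $n\le z\le(1-\delta)^2N_{a+1}$, so (11) gives $\tau_a\le C_\varepsilon\beta_n$.

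On $F(z)$, the matrix $W$ agrees with $W-L_a$, and $N_a\le2n$. By Lemma 3.3, the stretch is at most $24\tau_a(1+\sqrt{2n_*})$ if $z<n_*$. Otherwise it is at most $24\tau_a(1+\sqrt{2n}\,\rho(m))$, with $m\ge\delta^2n/2$. Both bounds are at most $C_\varepsilon D_n\tau_a$. ■

THEOREM 4.4 ($L_1$ SINGULAR VALUE DECOMPOSITION). *Fix $0<\varepsilon\le1$. For every real $M\times k$ matrix $W$ there is a basis $v_1,\dots,v_k$ of $\mathbb R^k$ such that, for every $n$ with $n'=\lceil(1+\varepsilon)n\rceil\le k$,*

$$\|Wx\|_1\ge C_\varepsilon^{-1}\beta_{n'}\|x\|_1\quad\text{on }\operatorname{span}(v_1,\dots,v_n),$$

$$\|Wx\|_1\le C_\varepsilon D_n\beta_n\|x\|_1\quad\text{on }\operatorname{span}(v_{n'},\dots,v_k).$$

*For rational $W$, Algorithm 2 runs in polynomial time and finds such a basis with probability at least $4/5$.*

*Proof.* Refine the chain of Lemma 4.2 to $0=E_0\subset E_1\subset\dots\subset E_k$, with $\dim E_n=n$. Refine the chain of Lemma 4.3 to $F_1\supset\dots\supset F_{k+1}=0$, with $\operatorname{codim}F_n=n-1$. By Lemma 4.3, the upper bound holds on $F_{n'}$.

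We claim that the lower bound holds on $E_n$. If $\dim E^J<n$, then $\operatorname{rank}W<n/(1-3\delta)<n'$, so $\beta_{n'}=0$. Otherwise let $j\geq 1$ be least with $\dim E^j\ge n$. The stretch on $E_n\subseteq E^j$ is at least $\kappa^2t_j/2$. Since $n_{j-1}<n/(1-3\delta)\le(1+\varepsilon/2)n$, we can apply (9) with $m=n'-n_{j-1}\ge\varepsilon n/2$. This gives $\beta_{n'}\le C_\varepsilon t_{j-1}=C_\varepsilon Bt_j$, as required.

Next replace every $E_n$ by $(I+A)E_n$. Here $A$ has independent uniform entries, small enough that its $L_1$ operator norm is at most $\kappa^2t_J/(4\|W\|)$. This costs at most a factor $4$ in the lower bounds. With probability $1$, we now have $E_n\cap F_{n+1}=0$ for all $n$, since each condition fails only on the zero set of a nonzero polynomial in $A$.

Each $E_n\cap F_n$ is then a line. Let $v_n$ span it. Since $v_n$ lies in neither $E_{n-1}$ nor $F_{n+1}$, we get $\operatorname{span}(v_1,\dots,v_n)=E_n$ and $\operatorname{span}(v_n,\dots,v_k)=F_n$. ■

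## 5. APPLICATIONS TO MIXTURE MODELS

In this section $W$ is known, and $\Delta$ is the simplex of preference vectors. No assumption is made on $\Gamma(W)$.

### 5.1 User profiles

A *profile of length $n$* consists of an encoder $\phi:\Delta\to\mathbb R^n$ and a decoder $\psi:\mathbb R^n\to\mathbb R^M$. Its error is $\sup_{p\in\Delta}\|\psi(\phi(p))-Wp\|_1$. The topological lower bound below follows the approach of [7]. What Theorem 3.6 adds is that a linear encoder nearly attains it.

THEOREM 5.1. *Let $n\le k$. Every profile of length $n$ with a continuous encoder has error at least $\gamma_{n+2}$. Some profile of length less than $5n$ has a linear encoder, a decoder given by a linear program, and error at most $CD_n\gamma_n$.*

*Proof.* For the lower bound, assume $n+2\le k$, and restrict $\phi$ to the face of $\Delta$ spanned by $n+2$ clusters attaining $\gamma_{n+2}$. The topological Radon theorem [2] states that a continuous map from an $(n+1)$-dimensional simplex to $\mathbb R^n$ identifies two points $p,p'$ of disjoint faces. These points satisfy $\|Wp-Wp'\|_1\ge2\gamma_{n+2}$, so the decoder errs by at least $\gamma_{n+2}$ on one of them.

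For the upper bound, let $\phi$ be linear with kernel attaining $\alpha_{5n}$, or injective if $5n>k$. The decoder finds any $p'\in\Delta$ with $\phi(p')=\phi(p)$ and returns $Wp'$. The error is at most $2\alpha_{5n}$, and Theorem 3.6(c) applies. ■

### 5.2 Publishing demand privately

A database lists the preference vectors of at most $N$ users. If their sum is $x$, the *demand* is $Wx$. A randomized mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if

$$\Pr[\mathcal M(\mathcal D)\in T]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in T]+\delta$$

for every event $T$, whenever $\mathcal D$ and $\mathcal D'$ differ by adding or removing one user. Its error is the supremum over databases of $\mathbf E\|\mathcal M(\mathcal D)-Wx\|_1$. In this subsection, $\varepsilon$ and $\delta$ denote the privacy parameters.

The mechanism below follows the design of [24, 25] for Euclidean error, with Corollary 3.7 supplying the geometry. The lower bound is a reconstruction argument in the style of [8].

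THEOREM 5.2. *Let $0<\varepsilon<1$, $0<\delta\le\varepsilon/20$ and $N\ge1/\varepsilon$. Put $\Psi=\max_{1\le n\le\varepsilon N}n\gamma_n$. Every $(\varepsilon,\delta)$-differentially private mechanism has error at least $\Psi/(28\varepsilon)$. There is a polynomial-time one with error at most*

$$C\log^{3/2}(2k)\sqrt{\log(1/\delta)}\cdot\Psi/\varepsilon.$$

*Proof.* **Lower bound.** Fix $n\le\varepsilon N$ with $\gamma_n>0$, and a set $S$ attaining $\gamma_n$. Let $s=\lfloor1/\varepsilon\rfloor$. Independently for each $c\in S$, include with probability $1/2$ a group of $s$ users who like only cluster $c$. Then $x$ is uniform on $\{0,s\}^S$.

Let $\hat x\in\{0,s\}^S$ make $W\hat x$ closest to the output. The expected error is at least $\frac12\gamma_n\mathbf E\|\hat x-x\|_1$. Adding or removing one group turns a probability $\pi$ into at most $e\pi+e/20$. So each coordinate of $\hat x$ is wrong with probability at least $(1-e/20)/(2e)>1/7$. The error is thus at least $\gamma_nns/14\ge n\gamma_n/(28\varepsilon)$.

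**Upper bound.** Let $L=\lfloor\log_2\min\{\varepsilon N,k\}\rfloor$. For $0\le l\le L$, let $P_l$ and $\mu^l$ come from Corollary 3.7 with $n=2^l$. Put $P_{-1}=0$ and $\mu^{-1}=0$. Then

$$W=\sum_{l=0}^LA_l+H+R,\qquad A_l=(P_l-P_{l-1})W,$$

where the columns of $H$ and $R$ satisfy $\|h_c\|_{\mu^L},\|r_c\|_1\le b:=C\gamma_{2^L}$.

The columns of $A_l$ lie in the sum of the ranges of $P_{l-1}$ and $P_l$. This space has dimension at most $6\cdot2^l$. By Lemma 2.1(d), its Lewis weights $\nu^l$ dominate $\mu^{l-1}$ and $\mu^l$. Since $A_l=(W-P_{l-1}W)-(W-P_lW)$, Lemma 2.1(b) shows that each column $f$ of $A_l$ has

$$\|f\|_{\nu^l}\le[f]_{\nu^l}\le C\gamma_{\lceil2^{l-1}\rceil}\le C\Psi/2^l.$$

Add Gaussian noise to each of $A_0x,\dots,A_Lx,Hx$ in its own Euclidean space. The standard deviation is $\zeta$ times the largest column norm of the matrix concerned, where

$$\zeta=\sqrt{2(L+2)\log(1.25/\delta)}\,/\varepsilon.$$

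After normalization, these $L+2$ vectors together have Euclidean sensitivity at most $\sqrt{L+2}$. So this is the standard Gaussian mechanism, and it is $(\varepsilon,\delta)$-differentially private [9, Theorem A.1].

Project the noisy copy of $Hx$ onto $N\operatorname{conv}\{\pm h_c\}$ in the norm $\|\cdot\|_{\mu^L}$, obtaining $y$. Output $y$ plus the sum of the noisy vectors $A_lx$.

By Lemma 2.1(c), the noise added to each $A_lx$ has expected $L_1$ norm at most $C\zeta\Psi$. If $k<\varepsilon N$, then $H=R=0$ and there is no other error.

Otherwise $2^L\le\varepsilon N<2^{L+1}$, so omitting $Rx$ costs at most $bN\le C\Psi/\varepsilon$. Let $\xi$ be the noise added to $Hx$. Since $y$ is a projection onto a convex set containing $Hx$,

$$\mathbf E\|y-Hx\|_{\mu^L}^2\le\mathbf E\langle\xi,y-Hx\rangle_{\mu^L}\le2N\,\mathbf E\max_c|\langle\xi,h_c\rangle_{\mu^L}|\le CN\zeta b^2\sqrt{\log2k}.$$

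The weights $\mu^L$ sum to at most $4\varepsilon N$. So (1) gives

$$\mathbf E\|y-Hx\|_1\le CbN\sqrt{\varepsilon\zeta}\,(\log2k)^{1/4}.$$

Adding the three kinds of error and using $L\le\log_2k$ proves the bound. ■

## 6. NOTES AND OPEN PROBLEMS

The decomposition reproduces the extremal properties of singular vectors, and we do not claim the other properties of the Euclidean one. In particular, our basis need not be well conditioned. The low-rank matrix $PW$ of Corollary 3.7 is only shown to approximate $W$ within $C\sqrt n\,\gamma_n$ in operator norm, and the better bound of Theorem 5.1 uses a nonlinear decoder.

Lemma 3.5 is not constructive. Can $n$ columns with independence at least $\beta_{Cn}/C$ be found in polynomial time?

The true dependence on $\varepsilon$ in Theorem 3.6(a) lies between $\varepsilon^{-1/4}$ and $\varepsilon^{-2}$. In Theorem 4.4 our constant is $\exp(O(\varepsilon^{-1}\log(2/\varepsilon)))$, because of Lemma 4.1. We do not know whether it can be made polynomial.

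Finally, all our algorithms are given $W$. It would be useful to know how much of the decomposition can be learned from users' selections alone.

## APPENDIX

## A. LIMITS OF THE MINIMAX THEOREM: EXAMPLES

**The factor $D_n$ is necessary.** Index the items by $\omega\in\{\pm1\}^k$, and let cluster $c$ give item $\omega$ probability $2^{-k}(1+\omega_c)$. Then

$$\|Wx\|_1=\mathbf E_\omega\Big|\sum_cx_c+\langle\omega,x\rangle\Big|.$$

By symmetry and Khintchine's inequality, this is at least $\|x\|_2/\sqrt2$. It is at most $\|x\|_2$ when $\sum_cx_c=0$. Applying (5) to the identity matrix inside this hyperplane gives $\beta_n\le2/\sqrt n$.

Garnaev and Gluskin [12] proved that every subspace of $\mathbb R^k$ of codimension less than $m\le k$ contains $x\ne0$ with $\|x\|_2\ge D_m\|x\|_1/(C\sqrt m)$. So for every fixed integer $b\ge1$,

$$\alpha_{bn}\ge D_n\beta_n/C_b\quad\text{whenever }bn\le k,$$

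where $C_b$ depends only on $b$.

**There is no such theorem in $L_{4/3}$.** We use two facts about the ratio $R(y)=\|y\|_{4/3}/\|y\|_2$ on $\mathbb R^d$.

(i) *Every subspace of dimension $i$ contains $y$ with $R(y)\ge i^{1/4}/2$.* A standard Gaussian vector $y$ in the subspace has coordinate variances $\pi_c\le1$ that sum to $i$. By convexity,

$$\mathbf E\|y\|_{4/3}\ge\sqrt{2/\pi}\,\Big(\sum_c\pi_c^{2/3}\Big)^{3/4}\ge i^{3/4}/2,$$

while $\mathbf E\|y\|_2\le\sqrt i$.

(ii) *Every subspace of codimension $j\le\sqrt d/4$ contains $y$ with $R(y)\le3$.* Let $Q$ be the orthogonal projection onto its orthogonal complement. Some coordinate vector has $\|Qe_c\|_2\le\sqrt{j/d}$, and so $\|Qe_c\|_{4/3}\le d^{1/4}\sqrt{j/d}\le1/2$. Take $y=e_c-Qe_c$.

Now let $W$ embed $\ell_2^d$ into $\ell_{4/3}^M$ with constant distortion [11], and measure stretch in $L_{4/3}$ on both sides. The stretch of $y$ is comparable to $1/R(y)$. So for $n\le\sqrt d/8$, the min–max value of index $2n$ is at least $n^{1/4}/C$ times the max–min value of index $n$.

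**The shift of index is necessary.** Let $k=2d$ be large. By Kashin's theorem [18], there is a $d$-dimensional subspace $K\subset\mathbb R^k$ on which $\|x\|_1$ is comparable to $\sqrt k\|x\|_2$. Let $U:\mathbb R^k\to\mathbb R^d$ be an isometry on $K$ that vanishes on $K^\perp$, and let $\Pi$ project onto $K^\perp$. By [17], there is a matrix $\Phi$ with $\|y\|_{4/3}\le\|\Phi y\|_1\le2\|y\|_{4/3}$. For a large number $\Lambda$, define

$$Wx=\big(\sqrt k\,\Phi Ux,\ \Lambda\Pi x\big).$$

On $K$, the $L_1$ stretch of $x$ is comparable to $R(Ux)$.

Put $j=\lfloor\sqrt d/4\rfloor$, $i=\lfloor j/2\rfloor$ and $n=k-j$. Fact (ii) gives $\beta_n\le C$ for every $\Lambda$. As $\Lambda\to\infty$, any sequence of $i$-dimensional subspaces of bounded stretch has a subsequence converging to a subspace of $K$. So fact (i) gives

$$\alpha_{k-i+1}\ge k^{1/8}/C$$

for large $\Lambda$.

Here $k-i+1\ge n+j/2$ and $D_n\le C$. Thus even a shift of the index by about $\sqrt k$ leaves a polynomial gap. Taking $\varepsilon=j/(2n)$ shows that the constant in Theorem 3.6(a) must be at least $\varepsilon^{-1/4}/C$.

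## B. HARDNESS OF THE SMALLEST VALUE

PROPOSITION B.1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\Gamma(W)$ within a constant factor for all rational matrices $W$.*

*Proof.* Let $A$ be the signed vertex–edge incidence matrix of a graph with at least one edge. Then

$$\nu:=\max_{\|y\|_2=1}\|Ay\|_1=\max_{\sigma\in\{\pm1\}^k}\|A^T\sigma\|_2=2\sqrt{\text{maximum cut}}.$$

Let $A^+$ be the Moore–Penrose inverse. A scaled and rounded Gaussian matrix $\Phi$ of polynomial size satisfies $\|y\|_2\le\|\Phi y\|_1\le1.01\|y\|_2$ for all $y$, with high probability [11]. Put

$$Wx=(\Phi A^+x,\ x-AA^+x).$$

Every $x$ satisfies

$$\|x\|_1\le\nu\|A^+x\|_2+\|x-AA^+x\|_1\le\nu\|Wx\|_1.$$

If $y$ attains $\nu$, then $x=Ay$ has stretch at most $1.01/\nu$. Hence $1\le\nu\,\Gamma(W)\le1.01$.

The gap version of maximum cut is NP-hard for every ratio below $17/16$ [15]. Since $\sqrt{17/16}>1.03$, this gives a gap of $1.01$ for $\Gamma$.

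Finally, $\Gamma(W\otimes W')=\Gamma(W)\Gamma(W')$. The lower bound follows by applying the two factors one at a time, and the upper bound by using a product of minimizers. A constant tensor power therefore raises the gap above any given constant. ■
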